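\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Isp}{\mathcal{I}_{\mathrm{sp}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The minimax clustering exponent for multi-layer categorical data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qing (2024) introduced the multi-layer latent class model and gave polynomial error bounds for spectral methods that sum the response matrices or their Gram matrices. We show that the best possible error is exponentially small, with an exponent governed by the singular values of the item-by-layer matrices of differences between classes. We construct an estimator that learns which layers resemble each other and takes only the number of classes as input. Its exponent can exceed that of every single-layer method applied to the concatenated layers by a factor of order $\min(J,L)$, where $J$ and $L$ are the numbers of items and layers. For a bounded number of classes of comparable size, it runs in polynomial time under weaker separation conditions than Qing's, with no logarithmic factor in the sparsity requirement. We prove a minimax lower bound for prescribed singular value profiles. Under stated size conditions it matches the upper bound, up to constants in the exponent and in a cutoff below which individual singular values cannot be exploited.
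\end{abstract}

\section{Introduction}

When $N$ subjects answer the same $J$ items on $L$ occasions, the result is multi-layer categorical data. Qing \cite{Qing} proposed the multi-layer latent class model (multi-layer LCM) for such data, together with three spectral methods: LCA-SoR, LCA-SoG and LCA-DSoG. They use the sum of the response matrices, the sum of the Gram matrices, and the debiased sum of the Gram matrices. Let $\rho$ be the sparsity parameter. For boundedly many classes of comparable size, Theorem 1 of \cite{Qing} states the clustering error bounds
\begin{equation}\label{old}
O\Big(\frac{\log(N+J+L)}{\rho L\min(N,J)}\Big)\ \text{ for LCA-SoR},\qquad
O\Big(\frac{\log(N+J+L)}{\rho^2NJL}+\frac1{N^2}\Big)\ \text{ for LCA-DSoG},
\end{equation}
and a larger bound for LCA-SoG.

Sharper results are known for a single layer. Lyu, Chen and Gu \cite{LCG} prove exact recovery for latent class models. Lyu and Gu \cite{LG} attain the known-parameter exponent for dense binary responses. For sparse bipartite block models, diagonal deletion \cite{FP} leads to exact recovery and exponential error rates \cite{NST,BT}. For Gaussian mixtures in dimension $p$ with squared separation $T$, the exponent has the form $T^2/(T+p/N)$ \cite{GV,Ndaoud}. These methods can be applied to multi-layer data after summing or concatenating the layers. Summing can cancel the signal, and concatenating forgets which responses belong to the same item.

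Work on arrays keeps more of this structure. The closest paper is that of Lyu and Xia \cite{LX}. They obtain the sharp known-parameter exponent for sub-Gaussian mixtures of matrices whose means have known low ranks and can be estimated accurately. For multi-layer block models, Lei and Lin \cite{LL} introduced the debiased sum of squares, and Lei, Zhang and Zhu \cite{LZZ} found statistical and computational thresholds. V\"alimaa and Leskel\"a \cite{VL} prove consistency without logarithmic factors in sparse tensor block models. Here the item parameters have no block structure, need not have low rank, and may be impossible to estimate. Our contributions are as follows.

\begin{itemize}
\item \textbf{Exponent.} Let $\rho\lambda_1\ge\rho\lambda_2\ge\cdots$ be the squared singular values of the $J\times L$ difference between two class means, and let $T=\sum_a\lambda_a$. We identify the minimax exponent, in the sense of Corollary \ref{cor:minimax}, as
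\[
\sum_{a:\ \lambda_a\gtrsim\sqrt{JL}/N_{\min}}\frac{\lambda_a^2}{\lambda_a+\max(J,L)/N_{\min}}\;+\;\frac{T^2}{T+JL/N_{\min}},
\]
where $N_{\min}$ is the smallest class size. The second term is the familiar single-layer exponent. To our knowledge, the first term and its cutoff are new.
\item \textbf{Algorithm.} One estimator attains this exponent without knowing $\rho$, the class sizes or the singular values (Theorem \ref{thm:main}). It turns both bounds in \eqref{old} into exponential bounds, and it sharpens the bound of \cite{Qing} for the item parameters.
\item \textbf{Lower bounds.} Besides the minimax bound (Theorem \ref{thm:lower}), we give models in which our estimator recovers all labels in polynomial time while every method that ignores the item-by-layer arrangement is inconsistent (Proposition \ref{prop:sym}).
\end{itemize}

\emph{Notation:} We write $[m]=\{1,\dots,m\}$. For a matrix $H$, the symbols $H'$, $\|H\|$, $\|H\|_F$ and $\sigma_a(H)$ denote its transpose, spectral norm, Frobenius norm and $a$-th largest singular value. The trace inner product is $\ip{\cdot}{\cdot}$, the entrywise product is $\circ$, and $e_j$ is a coordinate vector. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

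\section{Model}

Subject $i\in[N]$ has a label $\ell(i)\in[K]$, where $K\ge2$ is known. Class $\mathcal C_k=\{i:\ell(i)=k\}$ has $N_k$ members. Layer $l\in[L]$ has an item parameter matrix $\Theta_l\in[0,\rho]^{J\times K}$, where $0<\rho\le M$. In the multi-layer LCM of \cite{Qing}, the responses are independent and
\[
R_l(i,j)\sim\mathrm{Binomial}\big(M,\Theta_l(j,\ell(i))/M\big).
\]
Let $h$ be any positive integer with $h\le N_{\min}=\min_kN_k$. Put
\[
\beta=N/h\ge K,\qquad n=N+J+L+M,\qquad t=\log n .
\]

We arrange the data by subject. Define $J\times L$ matrices by $X_i(j,l)=R_l(i,j)$ and $P_k(j,l)=\Theta_l(j,k)$, so that $\E X_i=P_{\ell(i)}$. A pair $(j,l)$ is a \emph{cell}. A matrix $D=P_k-P_{\bar k}$ with $k\ne\bar k$ is a \emph{contrast}, and we set $\lambda_a(D)=\sigma_a^2(D)/\rho$.

For $w\in[L]$, cut the layers into consecutive windows of length $w$, the last one possibly shorter. Summing the columns of a $J\times L$ matrix $H$ within each window gives a matrix $H^{(w)}$ with $p_w=J\lceil L/w\rceil$ entries. The choice $w=1$ corresponds to LCA-DSoG, and $w=L$ corresponds to LCA-SoR.

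\section{Algorithms}

The estimator follows the initialize-and-refine scheme of community detection \cite{GMZZ}. Rough partitions give noisy estimates of the contrasts. We shrink these estimates along their leading layer directions to obtain candidate linear classifiers, and we choose among the candidates on fresh subjects.

A \emph{mask} is a matrix $\Omega\in\{0,1\}^{J\times L}$, and $\Omega^c$ is its complement. Let $\mathcal G$ be the set of powers of two in $[n^{-6},n^6]$. Algorithm \ref{alg:list} produces rough partitions from debiased Gram matrices \cite{FP,LL,Qing}.

\begin{algorithm}[ht]
\caption{The list $\mathcal L(\mathcal S,\Omega)$ of rough partitions}\label{alg:list}
\begin{algorithmic}[1]
\Require A set $\mathcal S$ of subjects, a mask $\Omega$, and $K$.
\State For each $w\in[L]$, set $\tilde S(i,\bar i)=\ip{(X_i\circ\Omega)^{(w)}}{(X_{\bar i}\circ\Omega)^{(w)}}$ for distinct $i,\bar i\in\mathcal S$, and $\tilde S(i,i)=0$.
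\State For each $b\in\mathcal G$, let $\hat S$ be the Frobenius projection of $\tilde S$ onto $\{H\succeq0:\max_iH(i,i)\le b\}$.
\State For each $\hat S$ and each $K$-tuple of its rows, assign every row to the nearest row of the tuple. Return all resulting partitions.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:class} builds a classifier. Its masks make the rough labels independent of the responses that are averaged. The matrix $\Gamma$ is a guess for the confusion matrix of a rough partition, and the correct guess removes the bias caused by misplaced subjects.

\begin{algorithm}[ht]
\caption{A classifier from disjoint sets of subjects $\mathcal S_1,\mathcal S_2,\mathcal S_3$}\label{alg:class}
\begin{algorithmic}[1]
\State Let $\mathcal M$ consist of $\lceil20t\rceil$ independent uniformly random masks and their complements.
\State For $\Omega\in\mathcal M$ and $s\in\{1,2\}$, let $\mathcal D_s(\Omega)$ be the set of matrices
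\[
\sum_{a\in[K]}\big(\Gamma^{-1}(k,a)-\Gamma^{-1}(\bar k,a)\big)\sum_{i\in\mathcal A_a}X_i\circ\Omega,
\]
where $k\ne\bar k$, $(\mathcal A_1,\dots,\mathcal A_K)\in\mathcal L(\mathcal S_s,\Omega^c)$, and $\Gamma\in\{0,\dots,N\}^{K\times K}$ is invertible.
\State For all $\Omega\in\mathcal M$, $\hat D_s\in\mathcal D_s(\Omega)$, $w\in[L]$ and $x,z\in\mathcal G$, form the two \emph{directions}
\[
V(j,l)=\Omega(j,l)\,\hat D_1^{(w)}(j,\lceil l/w\rceil)\quad\text{and}\quad
V=\Omega\circ\Big[\hat D_1\,\psi_{x,z}\Big(\tfrac12(\hat D_1'\hat D_2+\hat D_2'\hat D_1)\Big)\Big].
\]
Here $\psi_{x,z}(y)=\min\{(y-x)_+/z,1\}$ acts on eigenvalues. If $L>J$, exchange the roles of items and layers in the second formula.
\State Let $\mathcal F$ consist of $0$ and all matrices $\pm\gamma V/\|V\|_F$, for $\gamma\in\mathcal G$ and $V\neq0$, with entries clipped to $[-\frac15,\frac15]$. Set $U_i(W)=\ip{W+5W\circ W}{X_i}$ and $\pi(m)=\log(eN/m)+m^{-1}\log(n^{20}|\mathcal F|)$.
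\State For each partition $(\mathcal A_a)\in\bigcup_{\Omega\in\mathcal M}\mathcal L(\mathcal S_3,\Omega)$ with $m=\lfloor\min_a|\mathcal A_a|/(2K)\rfloor\ge1$, let $q_a(W)$ be the $m$-th largest value of $U_i(W)$ over $i\in\mathcal A_a$. Choose the partition with the largest \emph{score}
\[
\min_{a<b}\ \max_{W\in\mathcal F}\ \tfrac12\big(-q_a(-W)-q_b(W)\big)-\pi(m),
\]
and let $W_{ab}$ be the corresponding maximizers. If there is no such partition, return a constant classifier.
\State For a new matrix $X$ and $a<b$, say that $a$ beats $b$ if $\ip{W_{ab}}{X}\ge\frac12(q_b(W_{ab})-q_a(-W_{ab}))$, and that $b$ beats $a$ otherwise. The classifier returns the label that beats all others, or $1$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textbf{L}atent \textbf{C}lass \textbf{A}nalysis by \textbf{L}earned \textbf{S}imilarity (LCA-LS)}\label{alg:main}
\begin{algorithmic}[1]
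\Require $\{R_l\}_{l=1}^L$ and $K$.
\Ensure A classification matrix $\hat Z\in\{0,1\}^{N\times K}$ and estimates $\{\hat\Theta_l\}_{l=1}^L$.
\State Assign the subjects independently and uniformly to seven folds $\mathcal S_1,\dots,\mathcal S_7$.
\State Run Algorithm \ref{alg:class} on folds $1,2,3$ and on folds $4,5,6$. Permute the labels of the second classifier to maximize its agreement with the first on $\mathcal S_7$.
\State Label folds $4,\dots,7$ by the first classifier and folds $1,2,3$ by the second. This gives $\hat Z$.
\State Set $\hat\Theta_l=R_l'\hat Z(\hat Z'\hat Z)^{-1}$ as in \cite{Qing}, with a zero column for any empty class.
\end{algorithmic}
\end{algorithm}

LCA-LS uses $n^{O(K^2)}$ arithmetic operations, eigendecompositions and convex projections, so it runs in polynomial time for fixed $K$. We also study \emph{exhaustive LCA-LS}, in which $\mathcal L(\mathcal S,\Omega)$ is replaced by the list of all $K^{|\mathcal S|}$ partitions. That version takes exponential time.

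\section{Main results}

Put $v=\max(J,L)/h$ and $\phi(x)=x^2/(x+v)$. The function $\phi$ is convex and increasing on $[0,\infty)$. For an absolute constant $C_*$, fixed in the proof of Lemma \ref{lem:weights}, define the cutoff
\[
\tau=C_*\Big(\frac{\sqrt{(J+t)(L+t)}}{h}+\frac{t^4}{\rho h^2}\Big).
\]
For a contrast $D$, let
\[
\Isp(D)=\sum_{a:\,\lambda_a(D)\ge\tau}\phi(\lambda_a(D)),\qquad
T_w(D)=\frac{\|D^{(w)}\|_F^2}{w\rho},\qquad
\I_w(D)=\frac{T_w(D)^2}{T_w(D)+p_w/h}.
\]
Each of these is at most $\|D\|_F^2/\rho\le\rho JL$. The exponent of the model is the minimum over all contrasts
\[
\I=\min_D\ \max\{\Isp(D),\I_1(D),\dots,\I_L(D)\}.
\]

Below, $C_0$ is a sufficiently large absolute constant, chosen after all other constants.

\begin{assum}\label{as:size}
(Requirement on class sizes) $h\ge C_0K^3t^4$.
\end{assum}

\begin{assum}\label{as:poly}
(Requirement for polynomial time) For some unknown $w\in[L]$ and $\alpha\in(0,1]$, every contrast satisfies $T_w(D)\ge\alpha\rho JL$, and
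\[
\min\{N/t^5,\ JL,\ \rho JL,\ w\rho^2NJL\}\ge C_0K^2\beta^4/\alpha^4 .
\]
\end{assum}

Call a fold \emph{balanced} if it has at least $h/8$ members of each class. Call a partition of a fold \emph{accurate} if, after relabeling, it misplaces at most $h/(100K)$ subjects. Call a mask $\Omega$ \emph{reliable} if, for each $s\le3$, the list $\mathcal L(\mathcal S_s,\Omega)$ contains an accurate partition with probability at least $1-n^{-15}$. Reliability depends on the mask, the folds and the parameters, but not on the responses. For the exhaustive list, every mask is reliable.

The next three lemmas concern Algorithm \ref{alg:class} with fixed balanced folds, under Assumption \ref{as:size}.

\begin{lem}\label{lem:list}
Under Assumption \ref{as:poly}, a uniformly random mask and its complement are both reliable for Algorithm \ref{alg:list} with probability at least $1/2$.
\end{lem}

\begin{lem}\label{lem:weights}
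Suppose that $\I\ge1$ and that $\mathcal M$ contains two complementary reliable masks. With probability at least $1-n^{-10}$,
\[
\Phi:=\min_D\ \max_{W\in\mathcal F}\ \big(\ip WD-18\rho\|W\|_F^2\big)\ge c\,\I .
\]
\end{lem}

\begin{lem}\label{lem:select}
Condition on $\mathcal F$. Put $m_0=\lceil h/(100K)\rceil$ and $\Psi=\Phi/2-2\pi(m_0)$, and suppose that $\Psi\ge1$. With probability at least $1-n^{-10}$, the classifier, after a relabeling, has error probability at most $Ke^{-\Psi}$ on a new subject of any class.
\end{lem}

Following \cite{Qing}, we use the clustering error of Joseph and Yu \cite{JY},
\[
\hat f=\min_{p}\max_{k\in[K]}|\mathcal C_k\triangle\hat{\mathcal C}_{p(k)}|/N_k,
\]
where the $\hat{\mathcal C}_k$ are the estimated classes and $p$ ranges over the permutations of $[K]$.

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{as:size} holds. Consider either LCA-LS under Assumption \ref{as:poly}, or exhaustive LCA-LS under the condition $\I\ge C_0K\beta\log K$.
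\begin{itemize}
\item With probability at least $1-e^{-c\I}-n^{-4}$, we have $\hat f\le e^{-c\I}$.
\item If also $\I\ge C\log n$, then with probability at least $1-2n^{-4}$ we have $\hat f=0$ and, after relabeling,
\[
\Big\|\sum_{l\in[L]}(\hat\Theta_l-\Theta_l)\Big\|_F^2\le\frac{CK\rho L(J+\log n)}{h}.
\]
\end{itemize}
\end{thm}

To compare this with \cite{Qing}, put $B_l=\Theta_l/\rho$. The two bounds in \eqref{old} are stated there under the respective conditions
\[
\text{(Q1)}\quad\sigma_K\Big(\sum_lB_l\Big)\ge a_1\sqrt JL,\qquad\qquad
\text{(Q2)}\quad\sigma_K\Big(\sum_lB_l'B_l\Big)\ge a_2JL .
\]
Apply these matrices to $e_k-e_{\bar k}$. Condition (Q1) gives $T_L(D)\ge2a_1^2\rho JL$, and (Q2) gives $T_1(D)\ge2a_2\rho JL$. So either one implies the separation in Assumption \ref{as:poly}, which itself involves no rank condition.

\begin{cor}\label{cor:compare}
Let $h=N_{\min}$, let $\beta$ and $M$ be bounded, and let $N\ge C\log^5n$. Constants in this corollary may depend on $\beta,M,a_1,a_2,a_3$. Define
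\[
\mathcal E=\min(\rho JL,\ \rho^2NJL^2)\ \text{ under (Q1)},\qquad
\mathcal E=\min(\rho JL,\ \rho^2NJL)\ \text{ under (Q2)} .
\]
If $\mathcal E\ge C$, then Theorem \ref{thm:main} applies to LCA-LS and $\I\ge c\,\mathcal E$. Suppose further that $\sum_{a\le r}\sigma_a^2(D)\ge a_3\|D\|_F^2$ for all contrasts and some $a_3>0$, and that $\rho N\sqrt{JL}\ge Cr\log^2n$. Then
\[
\I\ge c\min\Big(\rho JL,\ \rho^2NJL\cdot\frac{\min(J,L)}r\Big).
\]
\end{cor}

In this setting, under (Q1), the LCA-SoR bound in \eqref{old} tends to zero only if $\mathcal E\gg\log n$. In that case LCA-LS makes no errors, with probability $1-O(n^{-4})$. Its relative error for $\sum_l\Theta_l$ is then $O(\sqrt{(J+\log n)/(\rho NJL)})$, whereas the bound stated in \cite{Qing} has $\max(J,N)\log n$ in place of $J+\log n$. Under either (Q1) or (Q2), consistency needs only $\mathcal E\to\infty$. The two values of $\mathcal E$ are what single-layer theory suggests after summing or concatenating. The factor $\min(J,L)/r$ is the gain from learning the layer structure.

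\section{Lower bounds}

A \emph{profile} is a nonincreasing vector $\lambda\in[0,\infty)^{\min(J,L)}$ with total $T=\sum_a\lambda_a>0$. Let $\mathcal P(\lambda)$ be the set of multi-layer LCMs with class sizes at least $h$, parameters in $[0,\rho]$, and
\begin{equation}\label{major}
\sum_{a\le r}\lambda_a(D)\ge\sum_{a\le r}\lambda_a\qquad\text{for all $r$ and all contrasts $D$}.
\end{equation}
Let $\mathcal R(\lambda)=\inf\sup_{\mathcal P(\lambda)}\E\min(\hat f,1)$, where the infimum is over all estimators. For a cutoff $\tau_0\ge0$, put
\[
\mathcal J_{\tau_0}=\sum_{a:\,\lambda_a\ge\tau_0}\phi(\lambda_a)+\frac{T^2}{T+JL/h}.
\]

\begin{thm}\label{thm:lower}
Suppose that $h\ge2$, $N\ge(K+1)h$, $\max(J,L)\ge C\log K$ and $T\le c\rho JL$. Let $\tau_0$ satisfy
\[
0\le\tau_0\le c\sqrt{JL}/h\qquad\text{and}\qquad\sum_{a:\,\lambda_a<\tau_0}\lambda_a\le c\rho JL/\log n ;
\]
the choice $\tau_0=0$ is always allowed. Then $\mathcal R(\lambda)\ge c\exp(-C\mathcal J_{\tau_0})$. Moreover, every estimator satisfies $\inf_{\mathcal P(\lambda)}\Pp(\hat f=0)\le C(1+\mathcal J_{\tau_0})/\log h$.
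\end{thm}

\begin{cor}\label{cor:minimax}
Suppose that the conditions of Theorem \ref{thm:lower} and Assumption \ref{as:size} hold, and that $\mathcal J_{2\tau}\ge5C_0K\beta\log K$. Then
\[
c\exp(-C\mathcal J_{\tau_0})\le\mathcal R(\lambda)\le2\exp(-c\mathcal J_{2\tau})+n^{-4}.
\]
The two sides match in the following cases.
\begin{enumerate}
\item If $\min(J,L)^2\log^8n\le h$, then $\mathcal J_0$ and $\mathcal J_{2\tau}$ are both within absolute constant factors of $\sum_a\phi(\lambda_a)$.
\item If $\min(J,L)\ge\log n$, $\rho h\sqrt{JL}\ge\log^4n$ and $T\le c\rho JL/\log n$, then one can take $\tau_0=c\sqrt{JL}/h$, while $2\tau\le C\sqrt{JL}/h$.
\end{enumerate}
\end{cor}

The term $n^{-4}$ matters only when exact recovery already holds. In case 1, if $\log h\asymp\log n$ and $\beta$ is bounded, the threshold for exact recovery is $\sum_a\phi(\lambda_a)\asymp\log n$. The scale $\sqrt{JL}/h$ is the known threshold for estimating the shorter singular vectors of a noisy matrix \cite{BGN,CZ}. Case 2 shows that it also governs the clustering error of arbitrary estimators.

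Call an estimator \emph{cell-symmetric} if the law of its output is unchanged when one permutation of the $JL$ cells is applied to every $X_i$. This class contains LCA-SoG, LCA-DSoG, and every single-layer method that ignores column order and is applied to the concatenated layers.

\begin{prop}\label{prop:sym}
Let $K=2$, $N=3h\ge6$, and let $L$ be even. Let $P_2(j,l)=\rho/2$ and $P_1(j,l)=\rho(1+\xi_j\zeta_l)/2$, where $\xi$ and $\zeta$ are sign vectors and $\sum_l\zeta_l=0$. For every cell-symmetric estimator, some labeling with both class sizes at least $h$ gives
\[
\E\min(\hat f,1)\ge\tfrac1{16}\exp\big(-\min\{2\rho JL,\ 8h\rho^2JL\}\big).
\]
\end{prop}

This model satisfies (Q2) with $a_2=(3-\sqrt5)/8$, and its contrast has rank one. In the setting of Corollary \ref{cor:compare}, let $\rho^2NJL$ be a large constant and let $\min(J,L,\rho JL)\gg\log n$. Then LCA-LS recovers all labels in polynomial time, while every cell-symmetric estimator is inconsistent. Summing the layers removes the mean signal, since all rows of $\E\sum_lR_l$ are equal. One instance is $J=N^2$, $L\asymp\sqrt N$ and $\rho\asymp N^{-7/4}$, where most items receive no positive response in any layer.

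\begin{rem}
The LCA-DSoG bound in \eqref{old} needs an additional condition on $\rho JL$. In Proposition \ref{prop:sym}, take $M=1$, $J=L\asymp N^{1/4}$ and $\rho=1/(JL)$. The assumptions of \cite{Qing} for LCA-DSoG hold and the stated bound tends to zero, but the risk is at least $e^{-2}/16$. The proof of Lemma 2 in \cite{Qing} applies the matrix Bernstein inequality to summands that are not independent. We use no result of that paper in our proofs.
\end{rem}

\section{Conclusion and future work}

The clustering error in the multi-layer LCM is governed by the singular values of the contrasts, and one estimator adapts to them. It can recover every label in models where the sum of the layers has no mean signal and concatenation gives no consistent estimator.

Three questions remain open. First, we have not found sharp constants, and case 2 of Corollary \ref{cor:minimax} carries a logarithmic restriction on $T$. Second, our polynomial-time guarantee needs Assumption \ref{as:poly}. Results for related models \cite{LZZ,LX} suggest that some such condition is unavoidable, but we do not prove this. We have not optimized its dependence on $K$ and $\beta$, so when these grow it need not follow from the conditions of \cite{Qing}. Third, the enumeration of confusion matrices makes LCA-LS a theoretical procedure, and a practical version would be valuable.

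\appendix
\section{Proofs of theoretical results}

Each response is a sum of $M$ independent Bernoulli variables, and its variance is at most its mean. Call a random matrix a \emph{$\nu$-noise} if its entries are independent, have variance at most $\nu$, and are finite sums of independent centered variables bounded by $1$ in absolute value.

\begin{lem}\label{lem:conc}
Let $E$ be a $d_1\times d_2$ $\nu$-noise and let $F$ be a fixed $d_0\times d_1$ matrix, with all dimensions at most $n^2$. With probability at least $1-n^{-20}$,
\[
\|FE\|\le C\Big(\|F\|\sqrt{\nu(d_0+d_2+t)}+t^2\max_j\|Fe_j\|\Big).
\]
\end{lem}

\begin{proof}
We use the edge universality inequality of Brailovskaya and van Handel \cite[Section 2.2.1]{BvH}. Let $X$ be a sum of independent centered self-adjoint $d\times d$ matrices of norm at most $R$. Let $X_{\rm g}$ be the centered Gaussian matrix with the same covariance. With probability at least $1-de^{-x}$,
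\[
\|X\|\le\E\|X_{\rm g}\|+C\big(\sigma_*x^{1/2}+R^{1/3}\sigma^{2/3}x^{2/3}+Rx\big),
\]
where $\sigma^2=\|\E X^2\|$ and $\sigma_*^2=\sup_{\|a\|=\|b\|=1}\E|\ip a{Xb}|^2$.

Apply this to the self-adjoint dilation of $FE$, with $x=23t$. We have $R\le\max_j\|Fe_j\|$, $\sigma_*^2\le C\nu\|F\|^2$ and $\sigma^2\le\nu(d_0+d_2)\|F\|^2$. By Jensen's inequality, raising the variances of the Gaussian version of $E$ to $\nu$ can only increase $\E\|X_{\rm g}\|$. Rotation invariance then gives $\E\|X_{\rm g}\|\le\sqrt\nu\|F\|(\sqrt{d_0}+\sqrt{d_2})$. Finally, $R^{1/3}\sigma^{2/3}x^{2/3}\le Rx^2+\sigma$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:list}}

\begin{proof}
Take $w$ and $\alpha$ from Assumption \ref{as:poly}. Put $p=p_w$, $\mu=w\rho$ and $b_0=\mu^2p$. Then $\mu p\ge\rho JL$ and $w\rho^2JL\le b_0\le2w\rho^2JL$. Hence
\begin{equation}\label{eps}
\varepsilon:=(Nb_0)^{-1/2}+(\mu p)^{-1/2}+t^{5/2}N^{-1/2}\le\frac{3\alpha^2}{\sqrt{C_0}\,K\beta^2}.
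\end{equation}

\emph{Step 1: the mask.} The variable $\ip{(D\circ\Omega)^{(w)}}{D^{(w)}}$ has mean $\frac12\|D^{(w)}\|_F^2$. It is a sum of independent terms whose squared ranges add up to at most $w\rho^2\|D^{(w)}\|_F^2$. By Hoeffding's inequality, it deviates from its mean by more than $\frac14\|D^{(w)}\|_F^2$ with probability at most $2e^{-\alpha JL/8}\le K^{-2}$. By Cauchy--Schwarz, with probability at least $1/2$ both $\Omega$ and $\Omega^c$ therefore satisfy
\begin{equation}\label{sep}
\|(D\circ\Omega)^{(w)}\|_F^2\ge\tfrac1{16}\|D^{(w)}\|_F^2\ge\alpha b_0/32\qquad\text{for every contrast }D.
\end{equation}
We show that every mask satisfying \eqref{sep} is reliable. Fix such a mask and a fold. Write $x_i=(X_i\circ\Omega)^{(w)}=\theta_{\ell(i)}+E_i\in\mathbb R^p$, where $\E E_i=0$. The coordinates of $x_i$ are independent, with means and variances at most $\mu$. Let $S^*(i,\bar i)=\ip{\theta_{\ell(i)}}{\theta_{\ell(\bar i)}}\in[0,b_0]$. Write $\|H\|_\square=\max y'H\tilde y$, the maximum being over sign vectors $y,\tilde y$.

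\emph{Step 2: the expected error.} Let $H$ be the Gram matrix of the $E_i$ with its diagonal deleted, and put $\chi=\E\|H\|_\square$. For a subset $\mathcal T$ of the fold, let $H_{\mathcal T}$ retain only the entries with $i\in\mathcal T$ and $\bar i\notin\mathcal T$. The average of $H_{\mathcal T}$ over all subsets is $H/4$, so $\chi\le4\max_{\mathcal T}\E\|H_{\mathcal T}\|_\square$.

With $u_y=\sum_{\bar i\notin\mathcal T}y_{\bar i}E_{\bar i}$, we have $\|H_{\mathcal T}\|_\square=\max_y\sum_{i\in\mathcal T}|\ip{E_i}{u_y}|$. Condition on the subjects outside $\mathcal T$, and apply symmetrization and the contraction principle \cite{LT}. With independent random signs $\epsilon_i$, this gives
\[
\E\|H_{\mathcal T}\|_\square\le N\sqrt\mu\ \E\max_y\|u_y\|+2\,\E\max_y\Big\langle\sum_{i\in\mathcal T}\epsilon_iE_i,\ u_y\Big\rangle .
\]
The last expectation equals $\sum_{\bar i\notin\mathcal T}\E|\ip{\sum_{i\in\mathcal T}\epsilon_iE_i}{E_{\bar i}}|\le N\mu\sqrt{Np}$. Also $\|u_y\|^2\le\sum_i\|E_i\|^2+\|H\|_\square$. Therefore
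\[
\chi\le4N\sqrt{\mu(Np\mu+\chi)}+8N\mu\sqrt{Np},\qquad\text{and so}\qquad\chi\le24N\mu\sqrt{Np}+16N^2\mu .
\]
Each cross term has $\E|\ip{E_i}{\theta_k}|\le\sqrt{\mu b_0}$, and the diagonal of $S^*$ contributes at most $Nb_0$. Thus $\E\|\tilde S-S^*\|_\square\le C\varepsilon N^2b_0$.

\emph{Step 3: high probability.} The set of data for which $\|\tilde S-S^*\|_\square$ is at most twice its mean has probability at least $1/2$. Consider the least number of vectors $x_i$ that must be changed to reach this set. It has bounded differences, so by McDiarmid's inequality it is at most $C\sqrt{Nt}$ with probability at least $1-n^{-20}$. Passing to a submatrix does not increase $\|\cdot\|_\square$. On this event,
\[
\|\tilde S-S^*\|_\square\le C\varepsilon N^2b_0+C\sqrt{Nt}\,\Big(Nb_0+\max_i\sum_{\bar i}\tilde S(i,\bar i)\Big).
\]
By Bernstein's inequality, a sum of independent Bernoulli variables with weights in $[0,\omega]$ is at most twice its mean plus $C\omega t$, with probability at least $1-n^{-20}$. Thus every coordinate of $\sum_ix_i$ is at most $2N\mu+Ct$, and the coordinates add up to at most $2N\mu p+Ct$. Apply the same inequality to $x_i$ given the other subjects:
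\[
\sum_{\bar i}\tilde S(i,\bar i)\le2\mu(2N\mu p+Ct)+Ct(2N\mu+Ct)\le Ct^2Nb_0 .
\]
The last step uses $\mu p\ge1$ and $Nb_0\ge1$. Hence $\|\tilde S-S^*\|_\square\le C\varepsilon N^2b_0$ with probability at least $1-n^{-15}$.

\emph{Step 4: rounding.} Take $b\in\mathcal G\cap[b_0,2b_0]$, so that $S^*$ is feasible for the projection. Grothendieck's inequality gives $|\ip{H_0}{S}|\le2b\|H_0\|_\square$ for every matrix $H_0$ and every feasible $S$. Its use in clustering is due to Gu\'edon and Vershynin \cite{GuV}. By the defining property of a convex projection,
\[
\|\hat S-S^*\|_F^2\le\ip{\tilde S-S^*}{\hat S-S^*}\le C\varepsilon N^2b_0^2 .
\]
By balance and \eqref{sep}, rows of $S^*$ from classes $k\ne\bar k$ have squared distance at least
\[
\tfrac h8\big(\ip{\theta_k-\theta_{\bar k}}{\theta_k}^2+\ip{\theta_k-\theta_{\bar k}}{\theta_{\bar k}}^2\big)\ge\tfrac h{16}\|\theta_k-\theta_{\bar k}\|^4\ge\tfrac h{16}(\alpha b_0/32)^2=:d^2 .
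\]
The number of rows of $\hat S-S^*$ with norm at least $d/4$ is at most $C\varepsilon\beta^2h/\alpha^2$. By \eqref{eps}, this is at most $h/(100K)$. From each class choose one of the remaining rows as a center. This $K$-tuple assigns all the remaining rows correctly.
\end{proof}

\subsection{Proof of Lemma \ref{lem:weights}}

\begin{proof}
Fix $D=P_k-P_{\bar k}$. It suffices to find a direction $V$ with
\begin{equation}\label{goal}
d:=\ip VD/\|V\|_F\ge\sqrt{c\rho\I}.
\end{equation}
Indeed, choose $\gamma\in\mathcal G$ between $d/(72\rho)$ and $d/(36\rho)$. This is possible because $cn^{-1/2}\le d/\rho\le n$. Then $W=\gamma V/\|V\|_F$ satisfies $\ip WD-18\rho\|W\|_F^2\ge d^2/(144\rho)$. Each cell contributes a concave function of $W(j,l)$ whose maximizer $D(j,l)/(36\rho)$ lies in $[-\frac15,\frac15]$. So clipping does not decrease the expression.

\emph{Step 1: unbiased estimates.} If the maximum in the definition of $\I$ is attained for $D$ by some $\I_w(D)$, define the seminorm $[H]=\|H^{(w)}\|_F$. Otherwise it is attained by $\Isp(D)$. In that case we may assume $J\ge L$, by transposition. Let $\mathbf v_a$ be the right singular vectors of $D$, and set
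\[
Q_0=\sum_{a:\,\lambda_a(D)\ge\tau}\frac{\lambda_a(D)}{\lambda_a(D)+v}\,\mathbf v_a\mathbf v_a',\qquad[H]=\|HQ_0^{1/2}\|_F .
\]
In either case, the triangle inequality shows that one of the two complementary reliable masks, say $\Omega$, satisfies $[D\circ\Omega]\ge[D]/2$.

Condition on the responses in the cells of $\Omega^c$. Except with probability $2n^{-15}$, we can select an accurate partition from $\mathcal L(\mathcal S_s,\Omega^c)$ for $s=1,2$. For each of them take $\Gamma(a,k)=|\mathcal A_a\cap\mathcal C_k|$, with the parts numbered to match the classes. Every part has at least $h/9$ members. Write $\Gamma=\mathrm{diag}(|\mathcal A_a|)\Pi$. The matrix $\Pi$ is stochastic with diagonal entries at least $3/4$. By the Neumann series, $\Pi^{-1}$ exists and has absolute row sums at most $2$.

The resulting matrix $\hat D_s=\sum_iy_iX_i\circ\Omega$ thus has $\sum_i|y_i|\le4$ and $\max_i|y_i|\le36/h$. The responses in the cells of $\Omega$ are independent of the conditioning, so $\hat D_s$ has conditional mean $D\circ\Omega$. Put
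\[
\nu=h\rho,\qquad A=\tfrac h{36}D\circ\Omega,\qquad Y_s=\tfrac h{36}\hat D_s=A+E_s .
\]
Then $E_1$ and $E_2$ are independent $\nu$-noises, and $[A]\ge h[D]/72$. Over all contrasts, we apply Lemma \ref{lem:conc} at most $n^4$ times below. This gives the stated probability.

\emph{Step 2: the window case.} Let $g=\|A^{(w)}\|_F^2\ge w\nu hT_w(D)/72^2$. Since $T_w(D)\ge\I\ge1$, Assumption \ref{as:size} gives $g\ge cC_0w\nu t^4$ and $w\nu p_w\ge h\rho JL\ge t^4$. As a vector, $E_1^{(w)}$ is a $w\nu$-noise, and the entries of $A^{(w)}$ are bounded by $w\nu$. Lemma \ref{lem:conc} gives
\begin{align*}
|\ip{E_1^{(w)}}{A^{(w)}}|&\le C\big(\sqrt{gw\nu t}+t^2w\nu\big)\le g/2,\\
\|E_1^{(w)}\|_F^2&\le C\big(w\nu(p_w+t)+t^4\big)\le C(g+w\nu p_w).
\end{align*}
The first direction of Algorithm \ref{alg:class}, multiplied by $h/36$, therefore satisfies
\[
\ip VD=\tfrac{36}h\ip{Y_1^{(w)}}{A^{(w)}}\ge g/h,\qquad\|V\|_F^2\le w\|Y_1^{(w)}\|_F^2\le Cw(g+w\nu p_w).
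\]
With $\bar g=g/(h^2\rho w)\ge T_w(D)/72^2$, we obtain $d^2/\rho\ge c\bar g^2/(\bar g+p_w/h)\ge c\I_w(D)$. This proves \eqref{goal}.

\emph{Step 3: matrix bounds in the spectral case.} For a large absolute constant $C_1$, put
\[
u=C_1\big(\nu\sqrt{(J+t)(L+t)}+t^4\big)=\frac{C_1}{C_*}h^2\rho\tau,\qquad G=A'A,\qquad\hat G=\tfrac12(Y_1'Y_2+Y_2'Y_1).
\]
Lemma \ref{lem:conc} with $F=I$ and with $F=e_j'$ gives, for an absolute constant $C_2$,
\begin{equation}\label{E1}
\|E_1\|^2\le C_2\big(\nu(J+t)+t^4\big)\le C_2\nu J+u,\qquad\max_j\|E_1'e_j\|^2\le C\big(\nu(L+t)+t^4\big).
\end{equation}
Next apply it to $E_2$ with $F=E_1'$, conditionally on $E_1$. Using \eqref{E1} and $t^2\sqrt{\nu(L+t)}\le t^4+\nu(L+t)$, we get $\|E_1'E_2\|\le u/2$.

Finally take $F=(G+uI)^{-1/2}A'$, which has $L$ rows and norm at most $1$. Then $\|FE_s\|\le C(\sqrt{\nu(L+t)}+t^2)\le\sqrt u/4$. For every vector $y$, it follows that
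\begin{equation}\label{cross}
|y'A'E_sy|\le\tfrac14\|(G+uI)^{1/2}y\|\,\sqrt u\,\|y\|\le\tfrac14y'(G+uI)y .
\end{equation}
Adding the three error terms in $\hat G-G$ gives
\begin{equation}\label{sandwich}
\tfrac12G-uI\preceq\hat G\preceq\tfrac32G+uI .
\end{equation}

\emph{Step 4: shrinkage.} Choose $x\in[2u,4u]$ and $z\in[C_2\nu J,2C_2\nu J]$ such that $(36/h)^2x$ and $(36/h)^2z$ belong to $\mathcal G$. This is possible because $\rho\tau$ and $\rho J/h$ lie in $[n^{-3},n^4]$, as $1\le\rho JL$ and $\tau\le\rho JL$. Put $\hat Q=\psi_{x,z}(\hat G)$. Then $V=\Omega\circ(Y_1\hat Q)$ is a positive multiple of a direction. The matrix $\hat Q$ is the Frobenius projection of $(\hat G-xI)/z$ onto $\{0\preceq Q\preceq I\}$. So it maximizes, over that set,
\[
\Xi(Q)=\ip{\hat G-xI}Q-\tfrac z2\|Q\|_F^2 .
\]

Let $g=\ip G{\hat Q}$. Comparing eigenvalues shows that $\ip{\hat G-xI}{\hat Q}\ge z\|\hat Q\|_F^2$. By \eqref{sandwich},
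\begin{equation}\label{self}
\tfrac32g\ge\ip{\hat G-uI}{\hat Q}\ge z\|\hat Q\|_F^2+u\tr\hat Q\qquad\text{and}\qquad\tfrac32g\ge\Xi(\hat Q).
\end{equation}
Now \eqref{E1}, \eqref{cross}, \eqref{self} and $\hat Q^2\preceq\hat Q$ give
\[
\ip{Y_1\hat Q}A\ge g-\tfrac14(g+u\tr\hat Q)\ge\tfrac38g,\qquad
\|Y_1\hat Q\|_F^2\le2g+2(z+u)\|\hat Q\|_F^2\le5g .
\]
Thus $\ip VD\ge g/h$ and $\|V\|_F^2\le5g$.

It remains to bound $g$ from below. Write $\Isp=\Isp(D)$. The definitions of $Q_0$ and $\Omega$ give
\[
\ip G{Q_0}\ge h^2\rho\Isp/72^2,\qquad\tau\tr Q_0\le\Isp,\qquad v\|Q_0\|_F^2\le\Isp .
\]
Since $\nu J=h^2\rho v$, for every $\epsilon\in(0,1]$ we obtain from \eqref{sandwich} and \eqref{self}
\[
\tfrac32g\ge\Xi(\epsilon Q_0)\ge\epsilon h^2\rho\Isp\Big(\frac1{2\cdot72^2}-\frac{5C_1}{C_*}-\epsilon C_2\Big).
\]
Fix $C_*$ large and $\epsilon$ small. Then $g\ge ch^2\rho\Isp$, so $d^2\ge g/(5h^2)\ge c\rho\Isp$. This proves \eqref{goal}.
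\end{proof}

\subsection{Proof of Lemma \ref{lem:select}}

\begin{proof}
The quadratic term in $U_i(W)$ yields confidence bounds that need no variance estimate, in the spirit of Catoni \cite{Catoni}. Put $\Lambda_k(W)=\sum_{j,l}(e^{W(j,l)}-1)P_k(j,l)$. For a subject $X$ of class $k$ and every matrix $W$,
\begin{equation}\label{mgf}
\E e^{\ip WX}\le e^{\Lambda_k(W)} .
\end{equation}
For $|y|\le1/5$ we have $|y+5y^2|\le2|y|$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives
\[
e^{-y-5y^2}-1\le-(e^y-1),\qquad e^{y+5y^2}-1\le y+9y^2 .
\]
For $W\in\mathcal F$ and $m\in[N]$, call $i\in\mathcal S_3$
\begin{align*}
\text{\emph{low}}&\quad\text{if }U_i(W)\le\Lambda_{\ell(i)}(W)-\pi(m),\\
\text{\emph{high}}&\quad\text{if }U_i(W)\ge\ip W{P_{\ell(i)}}+9\rho\|W\|_F^2+\pi(m).
\end{align*}
The set $\mathcal F$ is independent of the responses in $\mathcal S_3$. By \eqref{mgf} and Markov's inequality, each of the two events has probability at most $e^{-\pi(m)}$. Subjects are independent, and $\binom Nme^{-m\pi(m)}\le n^{-20}/|\mathcal F|$. So with probability at least $1-n^{-10}$, for all $W$ and $m$, fewer than $m$ subjects are low and fewer than $m$ are high. We work on this event, which does not refer to any partition.

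\emph{Some partition has a large score.} By the hypothesis of Lemma \ref{lem:weights}, under which $\Phi$ is defined, $\mathcal M$ contains a reliable mask. Hence, except with probability $n^{-15}$, an accurate partition of $\mathcal S_3$ is among the candidates. This exception and the union bound above together have probability below $n^{-10}$. The accurate partition has $m\ge h/(18K)-1\ge2m_0$. In each part, fewer than $2m_0$ subjects are misplaced or high for $(W,m_0)$. So, after relabeling,
\[
q_a(W)\le\ip W{P_a}+9\rho\|W\|_F^2+\pi(m_0)\qquad\text{for all }W\in\mathcal F .
\]
Since $\mathcal F=-\mathcal F$ and $\pi$ is decreasing, its score is at least $\Psi$.

\emph{A large score guarantees a small error.} Consider now the selected partition, whose score is at least $\Psi$. Each part $\mathcal A_a$ has at least $2Km$ members, so it contains at least $2m$ members of some class $k(a)$. At least $m$ of them are not low for $(W,m)$. Thus $\Lambda_{k(a)}(W)\le q_a(W)+\pi(m)$ for all $W\in\mathcal F$.

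Let $a<b$, $W=W_{ab}$ and $\vartheta=\frac12(q_b(W)-q_a(-W))$. By \eqref{mgf}, a new subject $X$ of class $k(b)$ satisfies
\[
\Pp(\ip WX\ge\vartheta)\le\exp\big(q_b(W)+\pi(m)-\vartheta\big)\le e^{-\Psi}.
\]
A new subject of class $k(a)$ satisfies
\[
\Pp(\ip WX<\vartheta)\le\exp\big(q_a(-W)+\pi(m)+\vartheta\big)\le e^{-\Psi}.
\]
Since $2e^{-\Psi}<1$, we must have $k(a)\ne k(b)$. Hence $a\mapsto k(a)$ is a permutation. A union bound over the $K-1$ comparisons involving the correct label completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
By Chernoff's bound and Assumption \ref{as:size}, all seven folds are balanced with probability at least $1-n^{-10}$. By Lemma \ref{lem:list}, each run of Algorithm \ref{alg:class} draws two complementary reliable masks with probability at least $1-2^{-20t}\ge1-n^{-10}$. In the exhaustive version this always happens.

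For LCA-LS we have $\log|\mathcal F|\le CK^2t$, so Assumption \ref{as:size} gives $\pi(m_0)\le C\log\beta$. Assumption \ref{as:poly} and $p_w\le2JL/w$ give
\begin{equation}\label{Iw}
\I\ge\tfrac12\min\big\{\alpha\rho JL,\ \tfrac12\alpha^2hw\rho^2JL\big\}\ge C_0\beta^3 .
\end{equation}
For the exhaustive version, $\log|\mathcal F|\le2N\log K+CK^2t$, so $\pi(m_0)\le CK\beta\log K$. In both cases $\pi(m_0)\le C\I/C_0$ and $\log(2K\beta)\le C\I/C_0$.

By Lemmas \ref{lem:weights} and \ref{lem:select}, outside an event of probability $n^{-8}$, each classifier has error probability at most $Ke^{-4c\I}$ on each subject outside its own three folds. Let $\mathcal N$ be the total number of errors made by the two classifiers on those subjects. Its expectation, restricted to the good event, is at most $2NKe^{-4c\I}\le he^{-2c\I}$. By Markov's inequality, $\mathcal N\le he^{-c\I}$ with probability at least $1-n^{-8}-e^{-c\I}$.

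On that event, the correct matching of labels gives at most $\mathcal N$ disagreements on $\mathcal S_7$. Every other matching gives at least $h/4-\mathcal N>\mathcal N$. So the alignment is correct, and $\hat f\le\mathcal N/h\le e^{-c\I}$.

If $\I\ge C\log n$, then $e^{-c\I}\le n^{-4}$, which forces $\mathcal N=0$. The $k$-th column of $N_k\sum_l(\hat\Theta_l-\Theta_l)$ then equals $\sum_{i\in\mathcal C_k}(X_i-P_k)^{(L)}$. This is a $J\times1$ $(N_kL\rho)$-noise. By Lemma \ref{lem:conc} and $t^4\le h\rho JL$, its squared norm is at most $CN_kL\rho(J+t)$ with probability at least $1-n^{-20}$. Divide by $N_k^2$ and sum over $k$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:compare}}

\begin{proof}
Take $w=L$ under (Q1) and $w=1$ under (Q2). Since $JL\ge\rho JL/M$, both assumptions hold, and \eqref{Iw} gives $\I\ge c\,\mathcal E$.

For the last claim, let $T=\sum_{a\le r}\lambda_a(D)\ge c\rho JL$. The condition on $\rho N\sqrt{JL}$ gives $r\tau\le T/2$. So the values among the first $r$ that are at least $\tau$ add up to at least $T/2$. By Cauchy--Schwarz, $\Isp(D)\ge(T/2)^2/(T/2+rv)$, which is the claimed bound.
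\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We first reduce the problem to a second moment. The Bretagnolle--Huber, Fano and Varshamov--Gilbert bounds used below are in \cite[Chapter 2]{Tsy}.

\begin{lem}\label{lem:prior}
Let $h\ge2$ and $N\ge(K+1)h$. Let $\Delta$ be a random matrix with finitely many values and entries in $[-\rho/2,\rho/2]$, supported on a fixed set $\mathcal O$ of cells. On $\mathcal O$, let $P_1=\rho/2+\Delta$ and $P_k=\rho/2$ for $k\ge2$. Outside $\mathcal O$, let all $P_k$ be deterministic, with $P_1=P_2$. For an independent copy $\tilde\Delta$ of $\Delta$, put
\[
\eta=16h/\rho,\qquad\kappa=\frac1{2h}\log\E e^{\eta\ip\Delta{\tilde\Delta}} .
\]
For every estimator, some value of $\Delta$ and some labeling with class sizes at least $h$ give $\E\min(\hat f,1)\ge e^{-\kappa}/16$. Likewise, some value and some such labeling give $\Pp(\hat f=0)\le(\kappa+\log2)/\log h$.
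\end{lem}

\begin{proof}
Let $\mathbb Q$ be the law of the responses on $\mathcal O$ of one class-2 subject. Let $\mathbb Q_m$ be the joint law on $\mathcal O$ of $m$ class-1 subjects, averaged over $\Delta$. Put $d_m=\KL(\mathbb Q_m\|\mathbb Q_{m-1}\otimes\mathbb Q)$. This is the expected divergence from $\mathbb Q$ of the conditional law of the $m$-th subject given the previous ones. By convexity and exchangeability, $d_m$ is nondecreasing.

Let $\theta=\rho/2\le M/2$. The chain rule and the bound $\KL\le\log(1+\chi^2)$ give
\[
\sum_{m\le4h}d_m=\KL(\mathbb Q_{4h}\|\mathbb Q^{\otimes4h})\le\log\E\prod_{j,l}\Big(1+\frac{\Delta(j,l)\tilde\Delta(j,l)}{\theta(M-\theta)}\Big)^{4hM}\le2h\kappa .
\]
The last step uses $1+x\le e^x$ and $4hM/(\theta(M-\theta))\le\eta$. It also uses that the moment generating function of $\ip\Delta{\tilde\Delta}$ is nondecreasing on $[0,\infty)$, because this variable has nonnegative mean. Hence $d_m\le\kappa$ for $m\le2h$.

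Fix $h$ \emph{anchors} in class 1, and $h$ \emph{free} subjects with independent uniform labels in $\{1,2\}$. Place the other subjects in classes $2,\dots,K$, at least $h$ in each. Given all other labels, the two laws of the data that correspond to the label of one free subject have divergence $d_m$ for some $m\le2h$. By the Bretagnolle--Huber inequality, any guess of that label is wrong with probability at least $e^{-\kappa}/4$.

Given an estimated partition, guess label 1 exactly on the estimated class that contains the most anchors. If $\hat f<1/4$, the class matched to $\mathcal C_1$ contains more than $h/2$ anchors, so at most $2h\hat f$ guesses are wrong. In all cases at most $4h\min(\hat f,1)$ guesses on free subjects are wrong. This proves the first claim.

For the second claim, consider the $h$ labelings with exactly one free subject in class 1. They define distinct partitions. Each gives a law with divergence $d_{h+1}\le\kappa$ from the law in which no free subject is in class 1. Fano's inequality completes the proof.
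\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By symmetry, assume $J\ge L$. Choose three disjoint sets of $J_0=\lfloor J/3\rfloor$ items. All parameters not specified below equal $\rho/2$. The \emph{$r$-energy} of a matrix is the sum of its $r$ largest squared singular values. It does not increase when rows are deleted.

Fix a large absolute integer $g_0$. The \emph{merger} $\mu$ of a nonincreasing sequence is obtained by adding its terms in consecutive groups of $g_0$ and discarding zeros. Its partial sums dominate those of the original sequence. For a subsequence of $\lambda$, it has at most $\lceil L/g_0\rceil$ terms. Merging increases the sum of the values of $\phi$ by a factor of at most $g_0$, by convexity and $\phi(g_0x)\le g_0^2\phi(x)$.

For such a merger $\mu$, choose disjoint sets of layers $\mathcal B_a$ of sizes $1+\lfloor L\mu_a/(2T)\rfloor$. These sizes add up to at most $\lceil L/2\rceil+\lfloor L/2\rfloor=L$. For an array $\xi$ with entries in $\{-1,0,1\}$, define a $J_0\times L$ matrix by
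\[
H_\mu(\xi)(j,l)=\xi_{ja}\sqrt{8\rho\mu_a/(J_0|\mathcal B_a|)}\qquad\text{for }l\in\mathcal B_a,
\]
with zeros in unused layers. Its squared entries are at most $16\rho T/(J_0L)\le\rho^2/4$. Suppose that each column of $\xi$ has at least $\epsilon J_0$ nonzero entries. Testing against the normalized indicators of $\mathcal B_1,\dots,\mathcal B_r$ then shows that the $r$-energy is at least $8\epsilon\rho\sum_{a\le r}\mu_a$.

\emph{First set of items.} Let $\mu$ be the merger of $\lambda$. By the Varshamov--Gilbert bound, there are $\omega_2,\dots,\omega_K\in\{0,1\}^{J_0}$ at pairwise Hamming distance at least $J_0/8$. Put $\omega_1=\omega_2$, and set $P_k=\rho/2+H_\mu(\omega_k\mathbf 1')$ on these items. This ensures \eqref{major} for all pairs of classes except $\{1,2\}$. The cells of the other two sets of items form $\mathcal O$.

\emph{Second set of items.} Let $\mu$ be the merger of the values $\lambda_a\ge\tau_0$. Let $\Delta_2=H_\mu(\xi)$, where $\xi$ consists of independent uniform signs. Since $\log\cosh x\le\min(x,x^2/2)$ for $x\ge0$,
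\begin{equation}\label{head}
\log\E e^{\eta\ip{\Delta_2}{\tilde\Delta_2}}=J_0\sum_a\log\cosh(128h\mu_a/J_0)\le Ch\sum_{a:\,\lambda_a\ge\tau_0}\phi(\lambda_a).
\end{equation}

\emph{Third set of items.} Let $\mu$ be the merger of the values $\lambda_a<\tau_0$, with $r_0$ terms and total $T_0$. If $r_0=0$, put $\Delta_3=0$. Otherwise let $U$ and $V$ be independent uniform sign matrices of sizes $J_0\times r_0$ and $L\times r_0$. Put
\[
\Delta_3=U\,\mathrm{diag}(\delta_a)\,V',\qquad\delta_a^2=32\rho\mu_a/(J_0L).
\]
Condition on the following event: all singular values of $U/\sqrt{J_0}$ and $V/\sqrt L$ lie in $[\frac12,2]$, and all entries of $\Delta_3$ lie in $[-\rho/2,\rho/2]$.

This event has probability at least $1/2$. The singular value condition is automatic if $r_0=1$. If $r_0\ge2$, then $r_0\le2L/g_0$. We then use that the singular values of a $d\times r_0$ sign matrix lie within $C(\sqrt{r_0}+x)$ of $\sqrt d$ with probability at least $1-2e^{-x^2}$ \cite[Theorem 4.6.1]{Ver}. The condition on the entries follows from Hoeffding's inequality and a union bound, since $\sum_a\delta_a^2$ is at most a small constant times $\rho^2/\log n$.

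On this event,
\begin{equation}\label{tailsv}
2\rho\mu_a\le\sigma_a^2(\Delta_3)\le512\rho\mu_a\qquad\text{for }a\le r_0.
\end{equation}
Fix a value $\tilde\Delta_3$ in the event. Since $\mu_a\le g_0\tau_0$, we have $\eta^2\delta_a^2\|\tilde\Delta_3\|^2\le Ch^2\tau_0^2/(JL)\le1/2$. Write $\ip{\Delta_3}{\tilde\Delta_3}=\sum_a\delta_aU_a'\tilde\Delta_3V_a$, where $U_a$ and $V_a$ are columns. Removing the conditioning on $(U,V)$ costs a factor of at most $2$. Since $\cosh x\le e^{x^2/2}$, replacing first $U$ and then $V$ by standard Gaussian matrices can only increase the exponential moment. Therefore
\begin{equation}\label{tail}
\E e^{\eta\ip{\Delta_3}{\tilde\Delta_3}}\le2\prod_a\det\big(I-\eta^2\delta_a^2\tilde\Delta_3'\tilde\Delta_3\big)^{-1/2}
\le2\exp\Big(\eta^2\|\tilde\Delta_3\|_F^2\sum_a\delta_a^2\Big)\le2\exp\Big(\frac{Ch^2T_0^2}{JL}\Big).
\end{equation}
Moreover $T_0\le L\tau_0\le JL/h$, so $hT_0^2/(JL)\le2T_0^2/(T_0+JL/h)\le2T^2/(T+JL/h)$.

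\emph{Conclusion.} Let $\Delta$ consist of the independent blocks $\Delta_2$ and $\Delta_3$. The $r$-energy of $\Delta_2$ is at least $2\rho$ times the sum of the $r$ largest values $\lambda_a\ge\tau_0$. By \eqref{tailsv}, the same holds for $\Delta_3$ and the values $\lambda_a<\tau_0$. The $r$-energy of $\Delta$ is at least the average of these two energies, so \eqref{major} also holds for $P_1-P_2$. Every model in the construction thus belongs to $\mathcal P(\lambda)$. By \eqref{head} and \eqref{tail}, $\kappa\le C(1+\mathcal J_{\tau_0})$. Lemma \ref{lem:prior} gives both claims.
\end{proof}

\subsection{Proof of Corollary \ref{cor:minimax}}

\begin{proof}
The function $x\mapsto\phi((x-\tau)_+)$ is convex and nondecreasing, so its sum is monotone under the weak majorization \eqref{major}. Thus
\[
\Isp(D)\ge\sum_a\phi\big((\lambda_a(D)-\tau)_+\big)\ge\sum_a\phi\big((\lambda_a-\tau)_+\big)\ge\tfrac14\sum_{a:\,\lambda_a\ge2\tau}\phi(\lambda_a).
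\]
Also $\I_1(D)\ge T^2/(T+JL/h)$. Hence $\I\ge\mathcal J_{2\tau}/5$ throughout $\mathcal P(\lambda)$. The two bounds follow from Theorem \ref{thm:main} for exhaustive LCA-LS and from Theorem \ref{thm:lower}.

Case 2 is immediate from the definition of $\tau$. For case 1, assume $J\ge L$. If $\rho h\sqrt{JL}\ge t^4$, then $\tau\le Ct\sqrt{JL}/h$, and
\[
\mathcal J_0-\mathcal J_{2\tau}\le4L\tau^2/v\le CL^2t^2/h\le C .
\]
Otherwise $\mathcal J_0-\mathcal J_{2\tau}\le T^2/v\le(\rho JL)^2h/J\le Lt^8/h\le1$. Since $\mathcal J_{2\tau}\ge1$, the quantities $\mathcal J_0$ and $\mathcal J_{2\tau}$ are comparable. Finally, Jensen's inequality gives $\sum_a\phi(\lambda_a)\ge T^2/(T+JL/h)$. Hence $\sum_a\phi(\lambda_a)\le\mathcal J_0\le2\sum_a\phi(\lambda_a)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sym}}

\begin{proof}
Group the cells into $JL/2$ pairs. On each pair, independently, let $\Delta$ equal $(\rho/2,-\rho/2)$ or $(-\rho/2,\rho/2)$ with equal probability. Every value of $\rho/2+\Delta$ is a rearrangement of the cells of $P_1$, and $P_2$ is constant. So a cell-symmetric estimator has the same risk at every value of $\Delta$ as in the stated model. Lemma \ref{lem:prior} applies with
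\[
\kappa=\frac{JL}{4h}\log\cosh(8h\rho)\le\min\{2\rho JL,\ 8h\rho^2JL\}.\qedhere
\]
\end{proof}

\end{document}
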